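# THE OPTIMAL DIFFERENTIAL PRIVACY OF SVM LEARNING: TIGHT BOUNDS VIA GAUSSIAN WIDTH

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Rubinstein, Bartlett, Huang and Taft asked for the least $\beta$ at which a $\beta$-differentially private mechanism can release a function uniformly $\epsilon$-close to the Support Vector Machine (SVM) with probability $1-\delta$. For translation-invariant kernels they gave an upper bound of $\tilde O(1/(n\epsilon^3))$, and they left open the problem of lower bounds for moderate $\epsilon$. We prove the upper bound $O\big(\frac{C}{n\epsilon}(W^2+\log\frac1\delta)\big)$ for every normalized kernel, where $C$ is the regularization parameter and $W$ is the Gaussian width of the feature vectors. For every kernel this is optimal up to universal constants once $\epsilon$ is small and $n\epsilon$ is large. For the RBF and Laplacian kernels it is optimal for all $\epsilon$ from $C/n$ to a constant multiple of $\min\{1,C\}$, including in its dependence on dimension and bandwidth. For translation-invariant kernels we also give a mechanism that loses only logarithmic factors and solves at most $1+\delta$ SVM programs in expectation. All guarantees are for pure differential privacy, and the loss need not be differentiable.

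## 1. INTRODUCTION

A classifier trained on sensitive records should reflect the records as a whole and reveal little about any one of them. Kernel methods make this difficult, since the usual description of a trained SVM lists its support vectors. Rubinstein et al. (2009) measured the difficulty by the *optimal differential privacy* $\beta^\star$ of the SVM. This is the best privacy level of any mechanism whose response is pointwise within $\epsilon$ of the SVM with probability $1-\delta$. Their main upper bound (Theorem 16 there) states that $\beta^\star=\tilde O(1/(n\epsilon^3))$ for hinge loss and translation-invariant kernels. Their lower bound constructions need $\epsilon$ to be of order $1/n$.

In this paper we show that, for hinge loss and $\delta\le 1/4$,
$$\frac1{172}\cdot\frac{C}{n\epsilon}\Big(W^2+\log\frac1\delta\Big)\ \le\ \beta^\star\ \le\ 82\cdot\frac{C}{n\epsilon}\Big(W^2+\log\frac1\delta\Big).\tag{1.1}$$
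Here the kernel $k$ is normalized so that $\sup_x k(x,x)=1$, and $W$ is the expected sup-norm of the Gaussian process with covariance $k$. The upper bound holds for all $\epsilon$ and $n$. The lower bound holds for $BC/n\le\epsilon\le\min\{1,C\}/B$, where $B$ depends only on the kernel and its domain. For the RBF kernel on a $d$-dimensional ball whose radius is $R\ge1$ bandwidths, we obtain
$$\beta^\star=\Theta\Big(\frac{C}{n\epsilon}\Big(d\log 2R+\log\frac1\delta\Big)\Big)\qquad\text{whenever}\quad \frac Cn\le\epsilon\le\frac{\min\{1,C\}}{60}.$$

The upper bound rests on a refinement of algorithmic stability. Stability confines the solutions on nearby databases to a small Hilbert ball, but in high dimension such a ball is too large for pure privacy. These solutions in fact lie in a 1-Lipschitz image of a small copy of the symmetric convex hull of the features, and Lipschitz maps do not increase Gaussian width. As a result, Gaussian output perturbation can be made purely private by changing it slightly in total variation, at a cost that does not depend on the dimension of feature space.

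Section 2 gives definitions. Section 3 treats finite feature maps, and Section 4 gives the efficient mechanism for translation-invariant kernels. Sections 5 and 6 prove the two halves of (1.1). We first review earlier work.

### 1.1. Related Work.

1.1.1. *Private Kernel Learning.* Rubinstein et al. (2009) and Chaudhuri et al. (2011) learn in the random feature space of Rahimi and Recht (2008), with noise that grows with the number of features. We borrow this reduction in Section 4, together with the observation of Rubinstein et al. that the SVM is stable under perturbation of the kernel. Later work (Jain and Thakurta, 2013; Bassily et al., 2022; Lee et al., 2025) studies risk or prediction error on a test distribution, neither of which controls uniform distance from the SVM.

1.1.2. *Releasing Functions.* Hall et al. (2013) add a Gaussian process to an RKHS function such as the SVM. This gives the rate $1/(n\epsilon)$, but only under *approximate* differential privacy. Elliptical noise cannot give pure privacy in infinite dimensions (Reimherr and Awan, 2019). The Laplace-like process of Lin and Reimherr (2024) is purely private, but it requires bounded sensitivity in a weighted $\ell_1$-norm, which they arrange by changing the regularizer. The Bernstein mechanism of Aldà and Rubinstein (2017) is pure and applies to the SVM. It gives $\beta$ of order $\epsilon^{-1-d/h}/n$ for functions with $2h$ bounded derivatives, using a grid of size exponential in $d$. We know of no earlier pure bound of order $1/(n\epsilon)$ for the SVM with a general translation-invariant kernel.

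1.1.3. *From Approximate to Pure Privacy.* The purification method of Lin et al. (2025) pays for the dimension of the output. The closest work to ours in technique is that of Fitzsimons (2026) on statistical queries. He normalizes a distance-penalized envelope of likelihoods, following Borgs et al. (2018) and Asi and Duchi (2020), and bounds its mass by Maurey's sampling argument. Both of our mechanisms are envelopes of this kind, and Lemma 9 is a Maurey-type argument. Zou (2026) matches Fitzsimons's rate by rare perturbations of the input, in time polynomial in the size of the data universe. These two analyses use second-order control of the log-likelihood as a function of the data, which the hinge-loss SVM lacks. Our data universe also has size exponential in $d$.

1.1.4. *Lower Bounds.* Theorem 17 uses the packing method (Hardt and Talwar, 2010), as do Rubinstein et al. Theorem 19 uses integration by parts, in the spirit of fingerprinting and score attacks (Bun et al., 2014; Cai et al., 2023). Kattis and Nikolov (2017) derive lower bounds from Gaussian width for linear queries under Euclidean error.

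## 2. BACKGROUND & DEFINITIONS

Fix a public domain $\mathcal M\subseteq\mathbb R^d$. A *database* $D$ consists of $n>1$ rows $(x_i,y_i)\in\mathcal M\times\{-1,1\}$. Two databases are *neighbors* if they agree in all rows but one. A mechanism can replace rows outside the domain by a fixed row, so our privacy guarantees extend to arbitrary inputs. We write $f_D$ for the SVM trained on $D$ and $\|\cdot\|_\infty$ for the sup-norm over $\mathcal M$. Logarithms are natural unless a base is shown.

**Definition 1** (Dwork et al., 2006). A mechanism $M$ is *$\beta$-differentially private* if $\Pr(M(D)\in S)\le e^\beta\Pr(M(D')\in S)$ for all neighbors $D,D'$ and all measurable $S$.

The next two definitions follow Rubinstein et al. (2009).

**Definition 2.** A mechanism whose response describes a function $\hat f$ is *$(\epsilon,\delta)$-useful* if $\Pr(\|\hat f-f_D\|_\infty\le\epsilon)\ge1-\delta$ for every $D$. Here $\epsilon>0$ and $0<\delta<1$.

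**Definition 3.** The *optimal differential privacy* $\beta^\star=\beta(\epsilon,\delta,C,n,\ell,k)$ is the infimum of those $\beta$ for which some $(\epsilon,\delta)$-useful mechanism is $\beta$-differentially private.

### 2.1. Background on Support Vector Machines.

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ maps $\mathcal M$ into a Hilbert space. We assume $k(x,x)\le1$. For bounded kernels this loses nothing, since replacing $(k,C)$ by $(k/c,cC)$ leaves the SVM unchanged. The loss $\ell(y,\cdot)$ is convex and $L$-Lipschitz. The hinge loss $(1-y\hat y)_+$ has $L=1$. Throughout we put
$$\Delta=CL/n.$$

For a vector $v$ in feature space, the *tilted* SVM solution is
$$P_D(v)=\arg\min_w\ \frac12\|w-v\|^2+\frac Cn\sum_{i=1}^n\ell\big(y_i,\langle w,\phi(x_i)\rangle\big).\tag{2.1}$$
The SVM itself is $w_D=P_D(0)$, with $f_D(x)=\langle w_D,\phi(x)\rangle$. For hinge loss, the dual of (2.1) is the usual box-constrained quadratic program with a different linear term. By first-order optimality, $w=P_D(v)$ if and only if
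$$w=v+\sum_{i=1}^na_i\phi(x_i)\quad\text{for some}\quad a_i\in-\frac Cn\,\partial\ell\big(y_i,\langle w,\phi(x_i)\rangle\big),\tag{2.2}$$
where $\partial\ell$ is the subdifferential in the second argument. Such coefficients always satisfy $|a_i|\le\Delta$.

### 2.2. Background on Gaussian Processes.

**Definition 4.** Let $G$ be the centered Gaussian process on $\mathcal M$ with covariance $k$. The *width* of $k$ is
$$W=\sup_{X\subseteq\mathcal M\text{ finite}}\ \mathbb E\max_{x\in X}|G(x)|.$$

We write $g$ for a standard Gaussian vector in $\mathbb R^F$ and $\gamma_\sigma$ for the density of $\sigma g$. For bounded $S\subset\mathbb R^F$ put $w(S)=\mathbb E\sup_{t\in S}\langle g,t\rangle$. We use four known facts. The third is due to Vitale (1996), and the others are in Vershynin (2018).

- **(G1)** *Sudakov–Fernique.* If $h$ is 1-Lipschitz in the Euclidean norm, then $w(h(S))\le w(S)$.
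- **(G2)** *Concentration.* If $\|t\|\le r$ on $S$ and $u\ge 0$, then $\Pr(\sup_{t\in S}\langle g,t\rangle>w(S)+ru)\le e^{-u^2/2}$.
- **(G3)** *Wills functional.* $\mathbb E\sup_{t\in S}\exp(\langle g,t\rangle-\|t\|^2/2)\le e^{w(S)}$.
- **(G4)** *Sudakov and Dudley.* Let $\mathcal N(\eta)$ be the $\eta$-covering number of $\phi(\mathcal M)$. If $W<\infty$, then $\mathcal N(\eta)<\infty$ for all $\eta>0$. Moreover $W=O\big(1+\int_0^2\sqrt{\log\mathcal N(\eta)}\,d\eta\big)$.

All constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ in our results are universal.

## 3. A MECHANISM FOR FINITE FEATURE MAPS

We begin with two properties of the tilted SVM, valid in any dimension. The first is the non-expansiveness of proximal maps (Moreau, 1965). The second is the change of variables behind objective perturbation (Chaudhuri et al., 2011).

**Lemma 5.** *(a) The map $P_D$ is 1-Lipschitz.*

*(b) Suppose $D$ and $D'$ differ in at most $t$ rows. For every $v$ there is a vector $u=\sum_{i=1}^{2t}b_i\phi(z_i)$, with $|b_i|\le\Delta$ and $z_i\in\mathcal M$, such that $P_D(v)=P_{D'}(v+u)$.*

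*Proof.* (a) Let $w=P_D(v)$ and $w'=P_D(v')$ have coefficients $a_i$ and $a_i'$ in (2.2). Subdifferentials are monotone, so $(a_i-a_i')\langle w-w',\phi(x_i)\rangle\le0$. Hence $\|w-w'\|^2\le\langle v-v',w-w'\rangle$, and Cauchy–Schwarz gives the claim.

(b) Let $w=P_D(v)$ have coefficients $a_i$. On shared rows put $a_i'=a_i$. On the others choose any $a_i'\in-\frac Cn\partial\ell(y_i',\langle w,\phi(x_i')\rangle)$. Let $u=\sum_i(a_i\phi(x_i)-a_i'\phi(x_i'))$, in which the shared rows cancel. Then $w=v+u+\sum_ia_i'\phi(x_i')$, which is condition (2.2) for $D'$. □

For the rest of this section $\phi$ takes values in $\mathbb R^F$, and we may assume that they span it. Let $K$ be the closed convex hull of $\{\pm\phi(x):x\in\mathcal M\}$. Then $w(K)=W$, and $K$ is the unit ball of a norm $\|\cdot\|_K\ge\|\cdot\|$.

---

**Algorithm 1** ENVELOPESVM

**Inputs:** database $D$; feature map $\phi:\mathcal M\to\mathbb R^F$; loss $\ell$; parameters $C,\lambda,\sigma>0$.

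1. Define $q_D(z)=\sup_{v\in\mathbb R^F}e^{-\lambda\|v\|_K}\,\gamma_\sigma(z-P_D(v))$ and $Z_D=\int q_D$.
2. Return a vector $\hat w$ drawn from the density $q_D/Z_D$. It describes $\hat f=\langle\hat w,\phi(\cdot)\rangle$.

---

The function $q_D$ is lower semicontinuous, hence measurable. By Lemma 5(a), $\|v\|_K+\|z-P_D(v)\|\ge\|z-w_D\|$ for every $v$. So $q_D$ decays exponentially and $Z_D$ is finite.

**Theorem 6** (Privacy of ENVELOPESVM). *Algorithm 1 is $4\lambda\Delta$-differentially private.*

*Proof.* Let $D,D'$ be neighbors. By Lemma 5(b), for each $v$ there is a $v'$ with $P_{D'}(v')=P_D(v)$ and $\|v'\|_K\le\|v\|_K+2\Delta$. Thus $q_D\le e^{2\lambda\Delta}q_{D'}$. Exchanging the databases and integrating gives $Z_{D'}\le e^{2\lambda\Delta}Z_D$. Multiply the two bounds. □

Taking $v=0$ shows that $q_D\ge\gamma_\sigma(\cdot-w_D)$. The main step is to show that all other tilts together add very little mass.

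**Lemma 7.** *If $b\ge1$ and $\lambda\sigma=2(W+b)$, then $Z_D\le1+3e^{-b^2/4}$ for every $D$.*

*Proof.* Put $h(v)=(P_D(\sigma v)-w_D)/\sigma$. This map is 1-Lipschitz and $h(0)=0$. Substituting $z=w_D+\sigma g$ gives
$$Z_D=\mathbb E\sup_v\exp\Big(\langle g,h(v)\rangle-\tfrac12\|h(v)\|^2-2(W+b)\|v\|_K\Big).$$
Let $Y_s$ be the same supremum restricted to the shell $s/2<\|v\|_K\le s$. The value at $v=0$ is 1, so
$$Z_D\le1+\sum_{s\in\{2^jb\,:\,j\in\mathbb Z\}}\mathbb E(Y_s-1)_+ .$$
On the shell, $2(W+b)\|v\|_K\ge s(W+b)$. The set $h(sK)$ lies in the ball of radius $s$, and $w(h(sK))\le sW$ by (G1).

First let $s\le b$. By (G2), $\Pr(Y_s>e^{su})\le e^{-(b+u)^2/2}$ for $u\ge0$. Therefore
$$\mathbb E(Y_s-1)_+\le\int_0^\infty se^{su}e^{-(b+u)^2/2}\,du\le s\sqrt{\pi/2}\;e^{-b^2/2}.$$
These values of $s$ sum to $2b$.

Next let $s\ge2b$. By (G3), $\mathbb EY_s\le e^{sW-s(W+b)}=e^{-sb}$. These terms sum to at most $2e^{-2b^2}$.

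Altogether $Z_D-1\le\sqrt{2\pi}\,be^{-b^2/2}+2e^{-2b^2}$. This is at most $3e^{-b^2/4}$, because $be^{-b^2/4}\le\sqrt{2/e}$ and $b\ge1$. □

**Theorem 8** (Utility of ENVELOPESVM). *Let $b=2\sqrt{\log(6/\delta)}$, $\sigma=\epsilon/(W+b)$ and $\lambda=2(W+b)^2/\epsilon$. Then Algorithm 1 is $(\epsilon,\delta)$-useful, and it is $8\Delta(W+b)^2/\epsilon$-differentially private.*

*Proof.* Let $S=\{z:\sup_{v\in K}\langle z-w_D,v\rangle\le\epsilon\}$ be the set of accurate responses. By (G2), $w_D+\sigma g\in S$ with probability at least $1-e^{-b^2/2}\ge1-\delta/2$. Lemma 7 gives $Z_D\le1+\delta/2$. Hence
$$\Pr(\hat w\in S)\ge\frac{1-\delta/2}{1+\delta/2}\ge1-\delta.$$
The privacy level comes from Theorem 6. □

The dimension $F$ appears in neither guarantee. An infinite feature map can therefore be approximated as finely as we like at no cost in privacy.

## 4. AN EFFICIENT MECHANISM FOR TRANSLATION-INVARIANT KERNELS

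Evaluating $q_D$ is a non-convex problem, and we do not know how to run Algorithm 1 efficiently. We now build a discrete envelope that can be written as a series. The mass of its terms falls faster than the cost of evaluating them grows, so it can be sampled exactly by rejection. Evaluating a series lazily in this way is a familiar device in exact simulation (Devroye, 1986).

We measure cost in the real-arithmetic model, with exact sampling of uniform and Gaussian variables and of the kernel's spectral measure. Calls to a solver for (2.1) are counted separately. As usual, the response is released and the running time is not.

Suppose first that the domain is a finite set $\mathcal X$ of $N$ points, which can be enumerated and sampled uniformly. Let $\phi$ map $\mathcal X$ into the unit ball of $\mathbb R^F$. Given $\epsilon$ and $\delta$, set
$$J=\lceil2\log_2(2+\epsilon/\Delta)\rceil,\qquad A=2N(n+J+1),\qquad\xi=\frac{\delta}{8A^2},\qquad\Lambda=\log\frac1\xi,$$
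$$\sigma=\frac{\epsilon}{\sqrt{2\Lambda}},\qquad\tau=\sqrt{6(J+2)\Lambda},\qquad\mu=\frac{\tau\Delta}\sigma.$$
Since $2^{J/2}$ is at least both $\epsilon/\Delta$ and $\sqrt{J+2}$, we have $2^J\ge\tau\sigma/(2\Delta)$. Equivalently,
$$2^J\mu\ge\tau^2/2.\tag{4.1}$$

We use an alphabet of $A$ letters, each with a *size* and a *cost*. For every $(x,y)\in\mathcal X\times\{-1,1\}$ there are two kinds of letter.

- For each $i\in[n]$, an *edit* overwrites row $i$ with $(x,y)$. It has size 3 and cost $2(J+2)\mu$.
- For each $j\in\{0,\dots,J\}$, a *tilt of level $j$* carries the vector $2^j\Delta y\phi(x)$. It has size 1 and cost $2^j(J+1-j)\mu$.

A *word* $\omega$ is a finite sequence of letters. Its size $|\omega|$ and its cost are the sums over its letters. There are at most $A^m$ words of size $m$, by induction on $m$. Let $D_\omega$ be the result of applying the edits of $\omega$ to $D$ from left to right, and let $v_\omega$ be the sum of its tilt vectors. Define
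$$c_\omega=P_{D_\omega}(v_\omega),\qquad q_\omega(z)=e^{-\operatorname{cost}(\omega)}\gamma_\sigma(z-c_\omega),\qquad\bar q_D=\sup_\omega q_\omega.$$
The costs are chosen so that any word is either expensive or has a smaller, cheaper substitute with nearly the same center.

**Lemma 9.** *Let $|\omega|=m\ge1$ and $\operatorname{cost}(\omega)<m\Lambda$. Then there is a word $\omega'$ with $|\omega'|<m$ such that*
$$\kappa:=\operatorname{cost}(\omega)-\operatorname{cost}(\omega')>0\qquad\text{and}\qquad\|c_\omega-c_{\omega'}\|\le\frac{\kappa\sigma}{\sqrt{2m\Lambda}}.\tag{4.2}$$

*Proof.* We will find a smaller word $\omega'$, a scale $s>0$ and a count $\nu\ge m/(3(J+2))$ such that
$$\kappa\ge\nu s\mu\qquad\text{and}\qquad\|c_\omega-c_{\omega'}\|\le s\Delta\sqrt\nu.$$
This suffices, since the distance is then at most $\kappa\sigma/(\tau\sqrt\nu)$ and $\tau^2\nu\ge2m\Lambda$.

Sort the letters of $\omega$ into $J+2$ classes: the edits, and the tilts of each level. Some class has total size at least $m/(J+2)$. Let $t$ be the number of letters in it. This class is not level $J$, for otherwise (4.1) would give $\operatorname{cost}(\omega)\ge t\tau^2/2\ge3m\Lambda$. Three cases remain.

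*The class of edits.* By Lemma 5(b), $c_\omega=P_D(v_\omega+u)$ with $u=\sum_{i\le2t}b_i\phi(z_i)$ and $|b_i|\le\Delta$. For independent signs $\chi_i$ with means $b_i/\Delta$,
$$\mathbb E\Big\|u-\Delta\sum_i\chi_i\phi(z_i)\Big\|^2\le2t\Delta^2.$$
Fix signs that achieve this bound, and replace all the edits by the corresponding $2t$ tilts of level 0. The size falls by $t$ and the cost by $2t\mu$. By Lemma 5(a) we may take $s=1$ and $\nu=2t$.

*A level $j<J$, with $t\ge2$.* Form $\nu=\lfloor t/2\rfloor\ge t/3$ disjoint pairs of these tilts. Replace each pair, with vectors $a$ and $a'$, by one tilt of level $j+1$ whose vector is $2a$ or $2a'$ according to an independent fair coin. Each replacement lowers the size by 1 and the cost by $2^{j+1}\mu$. It changes $v_\omega$ by $\pm(a-a')$, which has mean zero and norm at most $2^{j+1}\Delta$. For some outcome of the coins, the total change has norm at most $2^{j+1}\Delta\sqrt\nu$. By Lemma 5(a) we may take $s=2^{j+1}$.

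*A level $j<J$, with $t=1$.* Delete this tilt, and take $s=2^j$ and $\nu=1$. □

Order the words by size, breaking ties lexicographically. Put $r_\omega=(q_\omega-\max_{\omega'\prec\omega}q_{\omega'})_+$, with $r_\emptyset=q_\emptyset$ for the empty word. The partial sums of the $r_\omega$ are the running maxima of the $q_\omega$, so
$$\bar q_D=\sum_\omega r_\omega.\tag{4.3}$$

**Lemma 10.** *For every word $\omega$ there is a point $e_\omega$ such that $r_\omega(z)\le\xi^{|\omega|}\gamma_\sigma(z-e_\omega)$ for all $z$. It can be found by one pass over the centers of the words of size at most $|\omega|$.*

*Proof.* Let $m=|\omega|$. If $\operatorname{cost}(\omega)\ge m\Lambda$, take $e_\omega=c_\omega$. This covers the empty word.

Otherwise, search for a smaller word $\omega'$ satisfying (4.2). Put $\alpha=2m\Lambda/\kappa$, which exceeds 1 because $\kappa\le\operatorname{cost}(\omega)<m\Lambda$. Let $e_\omega=\alpha c_\omega+(1-\alpha)c_{\omega'}$. Wherever $r_\omega>0$ we have $q_\omega>q_{\omega'}$, so $r_\omega\le q_\omega^\alpha q_{\omega'}^{1-\alpha}$ everywhere. Completing the square gives
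$$q_\omega(z)^\alpha q_{\omega'}(z)^{1-\alpha}=\exp\Big(-\operatorname{cost}(\omega')-\alpha\kappa+\frac{\alpha(\alpha-1)\|c_\omega-c_{\omega'}\|^2}{2\sigma^2}\Big)\gamma_\sigma(z-e_\omega).$$
By (4.2), the exponent is at most $-\alpha\kappa+\alpha^2\kappa^2/(4m\Lambda)=-m\Lambda$. □

---

**Algorithm 2** LAZYSVM

**Inputs:** database $D$ on a finite domain $\mathcal X$; feature map $\phi$; loss $\ell$; parameters $C,\epsilon,\delta$.

Let $\pi_0=\sum_{\text{letters }a}\xi^{|a|}$, so that $\pi_0\le A\xi$.

1. Start with $\omega$ empty. Repeatedly either stop, with probability $1-\pi_0$, or append a letter, choosing $a$ with probability $\xi^{|a|}$.
2. Compute the centers of all words of size at most $|\omega|$, and from them $e_\omega$.
3. Draw $z$ from the density $\gamma_\sigma(\cdot-e_\omega)$.
4. With probability $r_\omega(z)/(\xi^{|\omega|}\gamma_\sigma(z-e_\omega))$ return $\hat w=z$. Otherwise go back to Step 1.

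---

Step 1 does not list the alphabet. It chooses the kind of letter and then a uniform letter of that kind.

**Theorem 11** (Privacy, utility and cost of LAZYSVM). *Algorithm 2 is $14(J+2)^{3/2}\Lambda\Delta/\epsilon$-differentially private and $(\epsilon,\delta)$-useful on $\mathcal X$. In expectation it solves at most $1+\delta$ programs of the form (2.1). The expected number of other operations is polynomial in $n$ and $F$, where generating a point of $\mathcal X$ or evaluating $\phi$ counts as one operation.*

*Proof.* A round draws $\omega$ with probability $(1-\pi_0)\xi^{|\omega|}$. By Lemma 10 and (4.3), it returns $z$ with sub-probability density $(1-\pi_0)\bar q_D(z)$. So the response has density proportional to $\bar q_D$.

*Privacy.* Let $D'$ be a neighbor of $D$. Prefix a word $\omega$ with the edit that turns $D'$ into $D$. The new word has the same center on $D'$ as $\omega$ has on $D$. Hence $\bar q_D\le e^{2(J+2)\mu}\bar q_{D'}$. As in Theorem 6, the privacy level is at most
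$$4(J+2)\mu=4\sqrt{12}\,(J+2)^{3/2}\Lambda\Delta/\epsilon.$$

*Utility.* With probability at least $1-A\xi$ the first word is empty, and the response is then $w_D+\sigma g$. By a union bound, $\max_x|\langle\sigma g,\phi(x)\rangle|>\epsilon$ with probability at most $2Ne^{-\Lambda}\le A\xi$. The failure probability is thus at most $2A\xi\le\delta$.

*Cost.* The empty word is always accepted, so the expected number of rounds is at most $1/(1-\pi_0)$. Each word $\omega$ is therefore drawn at most $\xi^{|\omega|}$ times in expectation. The empty word needs one center, and a word of size $m\ge1$ needs at most $2A^m$. The expected number of centers computed is at most
$$1+\sum_{m\ge1}A^m\xi^m\cdot2A^m=1+2\sum_{m\ge1}(\delta/8)^m\le1+\delta.$$
The other work per center is polynomial in $n$, $F$ and $m$, and the geometric series absorbs the dependence on $m$. □

To pass to infinite feature maps we use stability with respect to the kernel. The next lemma is a form of Lemmas 12 and 22 of Rubinstein et al. (2009). We include a short proof.

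**Lemma 12.** *Let $k,\hat k$ be kernels with diagonals at most 1 and with $|k-\hat k|\le\theta$ on $\mathcal M\times\mathcal M$. On any database, their SVMs $f$ and $\hat f$ satisfy $\|f-\hat f\|_\infty\le CL(\sqrt{2\theta}+\theta)$.*

*Proof.* Use (2.2) to write $f=\sum_ia_ik(x_i,\cdot)$ and $\hat f=\sum_i\hat a_i\hat k(x_i,\cdot)$. Put $\tilde f=\sum_i\hat a_ik(x_i,\cdot)$, so that $\|\hat f-\tilde f\|_\infty\le CL\theta$. Monotonicity gives $(a_i-\hat a_i)(f-\hat f)(x_i)\le0$. Hence, in the RKHS $\mathcal H$ of $k$,
$$\|f-\tilde f\|_{\mathcal H}^2=\sum_i(a_i-\hat a_i)(f-\tilde f)(x_i)\le\sum_i(a_i-\hat a_i)(\hat f-\tilde f)(x_i)\le2(CL)^2\theta.$$
Finally $\|f-\tilde f\|_\infty\le\|f-\tilde f\|_{\mathcal H}$. □

By Bochner's theorem, a continuous translation-invariant kernel with $k(x,x)=1$ has the form $k(x,x')=\mathbb E_{\rho\sim p}\cos\langle\rho,x-x'\rangle$ for a probability measure $p$. Write $\sigma_p^2=\mathbb E\|\rho\|^2$. We may assume $\epsilon\le CL$, since otherwise the zero function is an accurate response.

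**Theorem 13** (Efficient mechanism). *Let $k$ be such a kernel with $0<\sigma_p<\infty$, let $\mathcal M$ lie in a cube of side $R$, and let $\epsilon\le CL$. There is an $(\epsilon,\delta)$-useful mechanism with privacy level*
$$O\left(\frac{CL}{n\epsilon}\Big(d\log\Big(2+d\sigma_pR+\frac{CL}\epsilon\Big)+\log\frac n\delta\Big)\log^{3/2}\Big(2+\frac{n\epsilon}{CL}\Big)\right).$$
*In expectation it solves at most $1+\delta$ programs of the form (2.1). Their size, the size of the response and the expected remaining work are polynomial in $n$, $d$, $CL/\epsilon$, $\log(1/\delta)$ and $\log(2+\sigma_pR)$.*

*Proof.* Let $\theta=(\epsilon/(5CL))^2$. Divide the cube into $N=\lceil\sqrt d\,\sigma_pR/\theta\rceil^d$ equal cubic cells. Let $\mathcal X$ be the set of their centers, and let $[x]$ be the center of the cell containing $x$. Then $\|x-[x]\|\le\theta/(2\sigma_p)$, so $|k(x,x')-k([x],[x'])|\le\theta$.

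Draw $\hat d=\lceil2\theta^{-2}\log(4N^2/\delta)\rceil$ independent vectors $\rho_j$ from $p$, and form the unit vectors
$$\hat\phi(x)=\hat d^{-1/2}\big(\cos\langle\rho_j,x\rangle,\ \sin\langle\rho_j,x\rangle\big)_{j\le\hat d}.$$
Round the database to $\mathcal X$ and run Algorithm 2 with $\hat\phi$, $\epsilon/2$ and $\delta/2$. Release $\hat w$ and the $\rho_j$, which describe the function $x\mapsto\langle\hat w,\hat\phi([x])\rangle$. The $\rho_j$ do not depend on the data, and Theorem 11 applies for each value of them. This gives the privacy level and the cost.

For utility, let $\hat k(x,x')=\langle\hat\phi([x]),\hat\phi([x'])\rangle$. By Hoeffding's inequality and a union bound over pairs of grid points, $|k-\hat k|\le2\theta$ except with probability $2N^2e^{-\hat d\theta^2/2}\le\delta/2$. In that case Lemma 12 puts the two SVMs within $CL(2\sqrt\theta+2\theta)\le\epsilon/2$ of each other. Theorem 11 and the triangle inequality finish the proof. □

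## 5. AN UPPER BOUND ON OPTIMAL DIFFERENTIAL PRIVACY

Definition 3 places no limit on computation, so we can use Algorithm 1 to remove the extra logarithms and cover all kernels.

**Theorem 14** (Upper bound on optimal differential privacy). *For every kernel with $k(x,x)\le1$, every convex $L$-Lipschitz loss, and all $\epsilon,\delta,C,n$,*
$$\beta^\star\le\frac{8CL}{n\epsilon}\Big(W+2\sqrt{\log(6/\delta)}\Big)^2.$$
*This remains true if responses are required to be finite-dimensional vectors.*

*Proof.* Assume $W<\infty$ and take a small $\eta>0$. By (G4), $\phi(\mathcal M)$ has a finite $\eta$-net, chosen without reference to the data. Let $\Pi$ be the orthogonal projection onto its span, and let $\hat k$ be the kernel of the finite feature map $\Pi\phi$. Then
$$|k(x,x')-\hat k(x,x')|=|\langle(I-\Pi)\phi(x),(I-\Pi)\phi(x')\rangle|\le\eta^2.$$
Applying (G1) to finite subsets of $\pm\phi(\mathcal M)$ shows that $\hat k$ has width at most $W$. Apply Theorem 8 to $\Pi\phi$ with accuracy $\epsilon-CL(\sqrt2\eta+\eta^2)$. By Lemma 12, the resulting mechanism is $(\epsilon,\delta)$-useful for $k$. Now let $\eta\to0$. □

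**Corollary 15.** *Suppose that $k(x,x)=1$ and $1-k(x,x')\le a\|x-x'\|$ for some norm on $\mathbb R^d$, and that $\mathcal M$ lies in a ball of radius $R$ in this norm. Then, for hinge loss,*
$$\beta^\star=O\Big(\frac C{n\epsilon}\Big(d\log(2+aR)+\log\frac1\delta\Big)\Big).$$
*For a translation-invariant kernel one may take the Euclidean norm and $a=\sigma_p$.*

*Proof.* We have $\|\phi(x)-\phi(x')\|^2\le2a\|x-x'\|$, so a volume comparison gives $\mathcal N(\eta)\le(1+4aR/\eta^2)^d$. By (G4), $W^2=O(d\log(2+aR))$, and Theorem 14 applies. The last claim follows from $1-\cos t\le|t|$. □

This replaces the bound $\tilde O(1/(n\epsilon^3))$ of Rubinstein et al. by $O(1/(n\epsilon))$, with no logarithm in $\epsilon$ or $n$. It also covers the Laplacian kernel, for which $\sigma_p=\infty$.

## 6. MATCHING LOWER BOUNDS ON OPTIMAL DIFFERENTIAL PRIVACY

In this section the loss is the hinge loss. We work with databases on which the SVM is linear in the data.

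**Lemma 16.** *Let $u_D=\frac Cn\sum_iy_ik(x_i,\cdot)$. If $\|u_D\|_\infty\le1$, then $f_D=u_D$.*

*Proof.* Since $y_iu_D(x_i)\le1$, we have $-y_i\in\partial\ell(y_i,u_D(x_i))$. So (2.2) holds with $v=0$ and $a_i=Cy_i/n$. □

To *pad* a partial database, we fill its remaining rows with copies of a fixed point under alternating labels. The padding contributes to $u_D$ a function $f_0$ with $\|f_0\|_\infty\le C/n$.

**Theorem 17** (Packing lower bound). *Let $(x_1,y_1),\dots,(x_N,y_N)$ be $N\ge2$ examples with $\|y_i\phi(x_i)-y_j\phi(x_j)\|^2\ge\zeta>0$ for $i\ne j$. If $C/n\le\epsilon\le\zeta\min\{1,C\}/12$, then*
$$\beta^\star\ge\frac{\zeta C}{8n\epsilon}\log\frac{(N-1)(1-\delta)}\delta.$$

*Proof.* Put $t_0=4n\epsilon/(\zeta C)$ and $t=\lfloor t_0\rfloor+1$. Since $\zeta\le4$ we have $t_0\ge1$. Thus $t\le2t_0$ and $t+1\le3t_0\le\min\{n,n/C\}$. Let $D_j$ consist of $t$ copies of $(x_j,y_j)$ followed by padding. Lemma 16 applies to each $D_j$.

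For $u=y_i\phi(x_i)-y_j\phi(x_j)$ we have $\|u\|^2\le2\sup_x|\langle u,\phi(x)\rangle|$. Hence $\|f_{D_i}-f_{D_j}\|_\infty\ge Ct\zeta/(2n)>2\epsilon$, and the sets of accurate responses for the $D_j$ are disjoint.

Any two of these databases differ in at most $t$ rows. On input $D_1$, a useful $\beta$-differentially private mechanism therefore gives each of the other $N-1$ sets probability at least $e^{-\beta t}(1-\delta)$. These probabilities sum to at most $\delta$, and the bound follows. □

To obtain $W^2$ for an arbitrary kernel we use a different argument. It starts from a bounded vector field whose divergence is large near the origin.

**Lemma 18.** *Let $G$ be a centered Gaussian vector in $\mathbb R^N$ with covariance $\Gamma$, let $W_0=\mathbb E\|G\|_\infty>0$, and let $\epsilon>0$. There is a map $T:\mathbb R^N\to\mathbb R^N$ with bounded continuous Jacobian $T'$ such that $\|T(z)\|_1\le1$ and $\operatorname{tr}(T'(z)\Gamma)\ge0$ for all $z$, and*
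$$\operatorname{tr}(T'(z)\Gamma)\ge\frac{W_0^2}{20\epsilon}\qquad\text{whenever }\|z\|_\infty\le2\epsilon.$$

*Proof.* Let $\psi(z)=\eta\log\sum_j(e^{z_j/\eta}+e^{-z_j/\eta})$ with $\eta=\epsilon/\log(2N)$. This function is smooth and convex, with bounded Hessian. It satisfies $\|\nabla\psi\|_1\le1$ and $\|z\|_\infty\le\psi(z)\le\|z\|_\infty+\epsilon$.

Put $\sigma=10\epsilon/W_0$ and $T(z)=\mathbb E\nabla\psi(z+\sigma G)$. Then $\|T\|_1\le1$. The matrix $T'$ is positive semidefinite, so the trace is non-negative. Gaussian integration by parts and convexity give
$$\sigma^2\operatorname{tr}(T'(z)\Gamma)=\mathbb E\langle\sigma G,\nabla\psi(z+\sigma G)\rangle\ge\mathbb E\psi(z+\sigma G)-\psi(z)\ge\sigma W_0-2\|z\|_\infty-\epsilon.$$
When $\|z\|_\infty\le2\epsilon$ the right side is at least $5\epsilon$. Divide by $\sigma^2$. □

**Theorem 19** (Width lower bound). *Let $x_1,\dots,x_N\in\mathcal M$ and $W_0=\mathbb E\max_j|G(x_j)|$, with $G$ as in Definition 4. If*
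$$\delta\le\frac12\qquad\text{and}\qquad\frac{2NC}n\le\epsilon\le\frac{W_0^2\min\{1,C\}}{320N^2},$$
*then $\beta^\star\ge CW_0^2/(41n\epsilon)$.*

*Proof.* Consider an $(\epsilon,\delta)$-useful, $\beta$-differentially private mechanism. Let $\Gamma$ be the Gram matrix of the $x_j$, and put
$$s=\frac{2C}n,\qquad h=\Big\lfloor\frac{n\min\{1,C\}}{4NC}\Big\rfloor,\qquad\beta_0=\frac{CW_0^2}{40n\epsilon}.$$
Note that $W_0^2\le\mathbb E\sum_jG(x_j)^2\le N$. The assumptions on $\epsilon$ therefore give $h\ge1$, $C/n\le 1/2$ and $\beta_0\le1/80$. They also give
$$\frac Nh\le\frac{8N^2C}{n\min\{1,C\}}\le\beta_0.\tag{6.1}$$

*The databases.* For $b\in\{-h,\dots,h\}^N$, let $D_b$ have $N$ blocks of $2h$ rows, followed by padding. These fit because $2hN\le n/2$. Every row of block $j$ has input $x_j$. The first $h+b_j$ labels in the block are positive and the others are negative. Changing one coordinate of $b$ by 1 gives a neighboring database. Since $sNh+C/n\le1$, Lemma 16 shows that
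$$f_{D_b}=f_0+s\sum_jb_jk(x_j,\cdot).$$

*Interpolation.* Let $Q_b$ be the law of the vector $((\hat f-f_0)(x_j))_{j\le N}$ on input $D_b$. Extend it to laws $Q_a$ for $a\in[-h,h]^N$ by multilinear interpolation on each unit cell. Each $Q_a$ is a mixture of laws $Q_b$ with $\|a-b\|_\infty\le1$. For these $b$ we have $\|s\Gamma(a-b)\|_\infty\le sN\le\epsilon$. By usefulness,
$$Q_a\{y:\|s\Gamma a-y\|_\infty\le2\epsilon\}\ge\tfrac12.\tag{6.2}$$

Fix a cell and a coordinate $j$. Inside the cell $Q_a=(1-t)Q^0+tQ^1$, where $t$ is the fractional part of $a_j$ and $Q^0,Q^1$ do not depend on $a_j$. Privacy gives $e^{-\beta}Q^0\le Q^1\le e^\beta Q^0$. So, as measures,
$$|\partial_jQ_a|=|Q^1-Q^0|\le(e^\beta-1)Q_a.\tag{6.3}$$

*The divergence.* Take $T$ from Lemma 18 and define
$$V(a)=\int T(s\Gamma a-y)\,dQ_a(y).$$
This field is continuous on the cube and continuously differentiable on each cell. Inside a cell,
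$$\operatorname{div}V(a)=s\int\operatorname{tr}\big(T'(s\Gamma a-y)\Gamma\big)\,dQ_a(y)+\sum_j\int T_j(s\Gamma a-y)\,d(\partial_jQ_a)(y).$$
By Lemma 18 and (6.2), the first term is at least $sW_0^2/(40\epsilon)=2\beta_0$. By (6.3) and $\|T\|_1\le1$, the second is at least $-(e^\beta-1)$.

On the other hand $|V_j|\le1$. Integrating along coordinate $j$ shows that the average of $\partial_jV_j$ over the cube is at most $1/h$. Summing over $j$ and using (6.1),
$$2\beta_0-(e^\beta-1)\le N/h\le\beta_0.$$
Thus $\beta\ge\log(1+\beta_0)\ge\beta_0/(1+\beta_0)\ge CW_0^2/(41n\epsilon)$. □

Together with Theorem 14, these two bounds give our main result.

**Theorem 20** (Optimal differential privacy of the hinge-loss SVM). *Let $\sup_xk(x,x)=1$ and $W<\infty$. There is a number $B$, depending only on $k$ and $\mathcal M$, such that whenever $\delta\le1/4$ and $BC/n\le\epsilon\le\min\{1,C\}/B$,*
$$\frac1{172}\cdot\frac C{n\epsilon}\Big(W^2+\log\frac1\delta\Big)\le\beta^\star\le82\cdot\frac C{n\epsilon}\Big(W^2+\log\frac1\delta\Big).$$

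*Proof.* For $\delta\le1/4$ we have $\log(6/\delta)\le2.3\log(1/\delta)$. The upper bound then follows from Theorem 14 and Cauchy–Schwarz, since $8(1+4\cdot2.3)<82$.

For the lower bound, choose $x_1,\dots,x_N$ with $W_0\ge W/2$. Let $B=320N^2/W_0^2$, which is at least $320N$. Theorem 19 gives $n\epsilon\beta^\star/C\ge W^2/164$.

Next choose $x$ with $k(x,x)\ge1/2$, and apply Theorem 17 to $(x,1)$ and $(x,-1)$ with $\zeta=2$. This gives
$$\frac{n\epsilon\beta^\star}C\ge\frac14\log\frac{1-\delta}\delta\ge\frac18\log\frac1\delta.$$
Hence $W^2+\log(1/\delta)\le(164+8)\,n\epsilon\beta^\star/C$. □

If $W=\infty$, then $W_0$ in Theorem 19 can be made arbitrarily large. So at fixed $\delta\le1/2$, the quantity $n\epsilon\beta^\star/C$ is bounded if and only if the kernel has finite width. For the two most common translation-invariant kernels, the range of $\epsilon$ does not depend on the dimension or the bandwidth.

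**Corollary 21.** *Let $R\ge1$. Let $k$ be either the RBF kernel $\exp(-\|x-x'\|_2^2/2)$ on the Euclidean ball of radius $R$ in $\mathbb R^d$, or the Laplacian kernel $\exp(-\|x-x'\|_1)$ on the $\ell_1$-ball of radius $R$. If $\delta\le1/4$ and $C/n\le\epsilon\le\min\{1,C\}/60$, then*
$$\beta^\star=\Theta\Big(\frac C{n\epsilon}\Big(d\log2R+\log\frac1\delta\Big)\Big).$$

*Proof.* The upper bound is Corollary 15 with $a=1$.

For the lower bound, take a maximal $\frac12$-separated subset of the ball and give all its points positive labels. A volume comparison shows that it has $N\ge(2R)^d\ge2$ points. Their squared distances in feature space are at least $2(1-e^{-1/8})>1/5$. Since $N/\delta\ge8$,
$$\frac{(N-1)(1-\delta)}\delta\ge\frac{3N}{8\delta}\ge\sqrt{N/\delta}.$$
Theorem 17 with $\zeta=1/5$ now gives $\beta^\star\ge\frac C{80n\epsilon}\log(N/\delta)$. □

Other bandwidths reduce to this case by rescaling the inputs. Theorem 17 and Corollary 21 provide the lower bounds for moderate $\epsilon$ that Rubinstein et al. asked for.

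## 7. CONCLUSION & OPEN PROBLEMS

The optimal differential privacy of the hinge-loss SVM is of order $C(W^2+\log(1/\delta))/(n\epsilon)$, so the kernel matters only through its Gaussian width. The upper bound extends to every convex Lipschitz loss. For translation-invariant kernels, the bound of Corollary 15 is attained up to logarithmic factors at about the expected cost of training one SVM on random features.

Three questions remain. The first is whether the rate $\tilde O(1/(n\epsilon))$ can be reached in worst-case polynomial time, since LAZYSVM is efficient only in expectation. The second is whether an efficient mechanism can avoid the extra logarithms of Theorem 13. The third is to determine $\beta^\star$ for a general kernel outside the range of Theorem 20, where a version of the width truncated at a scale depending on $\epsilon$ may be needed.
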